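# One Closed-Loop Session Suffices to Clone a Low-Rank Observer's Prediction Strategy in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** Can we infer how an observer predicts if she cannot be copied or reset, and every probe changes her beliefs? We study observers whose guess probabilities are positive, are determined by the stimuli seen so far, and have rank at most a known number $n$. This class contains the $n$-state machines and the probability-matching Bayesian filters for $n$-state hidden Markov models that never rule out a symbol. We show that one closed-loop session yields a model of such an observer, as she is at the end of that session. The model matches her predictive distribution over the next $H$ symbols to expected total variation error $\varepsilon$. The number of trials and the computation are polynomial in $n$, $H$, $1/\varepsilon$ and the alphabet size. No mixing, forgetting or condition-number assumption is needed. If her beliefs have relaxation time at most $\tau$, we also recover her stationary model of the world, at a cost polynomial in $\tau$. Some such dependence on $\tau$ is unavoidable. Stimuli that ignore her guesses can require exponentially many trials, even with infinitely many clones.

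**Keywords:** sequence learning; prediction; Bayesian observers; hidden Markov models; learning without resets

## 1. Introduction

Much of cognitive science treats the brain as a device for prediction [1]. Testing this view requires finding out which predictive model an organism actually uses. The usual practice is to fit a few hand-picked candidates, which leaves room for the objection that the conclusion was built into the list [2].

Uppal, Ferdinand and Marzen [3] asked how well a prediction strategy can be inferred from a sequence of stimuli and guesses. They reported two obstacles. Recovering more than the broad class of a strategy seemed to need many identical "clones" of the observer, and the data and computation grew exponentially with the complexity of the problem.

Both obstacles have counterparts in learning theory, where a clone is called a reset. Learning a hidden Markov model from passive samples is at least as hard as learning noisy parities [4]. Kakade et al. [5] therefore let the learner restart the model from any chosen history. With this access, Liu and Moitra [6] learn every low-rank sequence distribution in polynomial time. Each of their queries uses up a clone.

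Resets have been removed in other settings. Rivest and Schapire [7] did so for deterministic automata, given counterexamples. Noisy outputs can be handled given a distinguishing sequence [8] or a small cover time [9]. There are also reset-free methods for partially observed decision processes and predictive state representations [10,11]. In all these settings, the response to a forced input is linear in a finite-dimensional state. A Bayesian filter is different. She generally has infinitely many belief states, and her response is a ratio of linear functions. Averaging her responses over unknown beliefs does not give the response of the average belief.

In this paper, we remove both obstacles for observers of low rank whose guess probabilities are positive and determined by the stimuli. One session of polynomial length, in which stimuli may depend on earlier guesses, suffices to model the observer's final predictive distribution in polynomial time. The session may change her, so we cannot promise to recover the state in which she arrived. If her beliefs relax in polynomial time, however, we also recover her stationary world model, which does not depend on the experiment. To our knowledge, these are the first such guarantees without resets for general hidden Markov filters.

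## 2. Background

### 2.1. A Closed-Loop Experiment

Symbols come from an alphabet $\mathcal A$ of size $A\ge2$. On trial $t$, the observer announces a guess $\hat s_t$, and the experimenter then shows a symbol $s_t$. Given the entire past, the guess equals $a$ with probability
$$p(a\mid s_1\cdots s_{t-1})>0 .$$
We need no lower bound on these probabilities. The experimenter sees only the guesses.

Two kinds of trial will be enough. In a *forced* trial, the symbol is taken from a prepared word. In an *echo* trial, $s_t=\hat s_t$. Returning responses as stimuli in order to expose a prior is familiar from iterated learning [12].

### 2.2. Observers of Low Rank

Write $u_{i:j}=u_i\cdots u_j$ and let $|u|$ be the length of $u$. The observer's *state* after history $h$ is the function
$$\sigma_h(u)=\prod_{j=1}^{|u|}p(u_j\mid h\,u_{1:j-1}).$$
It is her predictive distribution over futures, and it is also the law of an echo begun after $h$. Her *rank* is the dimension of the space $V$ spanned by all the $\sigma_h$ [13]. Throughout, the rank is at most a known number $n$.

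Any machine with $n$ memory states, updated deterministically by the stimulus, has rank at most $n$. This includes generalized linear models of the last $k$ symbols, with $n=A^k$. A probability-matching Bayesian whose world model has $n$ hidden states also has rank at most $n$, since her state is a mixture of $n$ fixed distributions. This includes Bayesians who weigh finitely many Markov hypotheses and never forget any evidence.

We compare distributions by their total variation distance on words of length $H$,
$$d_H(P,Q)=\tfrac12\sum_{|u|=H}|P(u)-Q(u)|.$$
A *model* is a distribution on $\mathcal A^H$, given by a program that computes its next-symbol probabilities in polynomial time.

### 2.3. Relaxation, Envelopes, and Merging

Let $\mathcal S$ be the convex hull of the states. For $v\in V$ and $\sigma\in\mathcal S$, define
$$v^x(u)=v(xu),\qquad \sigma|x=\frac{\sigma^x}{\sigma(x)},\qquad Sv=\sum_{a\in\mathcal A}v^a,\qquad \mathcal C_D=\frac1D\sum_{j=0}^{D-1}S^j .$$
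The first operation preserves $V$, and the other three preserve $\mathcal S$. We write $\sigma(a\mid x)$ for $(\sigma|x)(a)$. If we start from $\sigma$ and echo for a number of trials uniform on $\{0,\dots,D-1\}$, the expected new state is $\mathcal C_D\sigma$.

The observer has *relaxation time at most $\tau$* if some process $P_\infty$ satisfies
$$d_H(\mathcal C_D\sigma_h,P_\infty)\le\tau/D\quad\text{for all }h,D,H.\tag{1}$$
We call $P_\infty$ her *stationary world model*. For a hidden Markov filter, (1) holds with $\tau$ equal to twice the mixing time of the hidden chain. Condition (1) concerns only her expected state under echo. It does not require her to forget.

The next two lemmas are proved in Appendix A. The first rests on barycentric spanners [14]. The second is a finite form of the merging of opinions [15].

**Lemma 1.**

*(i) There is a function $\Gamma$ with $\sigma\le\Gamma$ for all $\sigma\in\mathcal S$ and $\sum_{|w|=\ell}\Gamma(w)\le n$ for all $\ell$. Moreover, $\mathcal S$ has an $\varepsilon$-net for $d_H$ with at most $\lceil n/\varepsilon\rceil^n$ points.*

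*(ii) For all $P_1,\dots,P_K\in\mathcal S$, all $c>0$ and all $\ell$,*
$$\sum_{k}\sum_{|w|=\ell}P_k(w)\,\mathbf 1\Big[P_k(w)>c\sum_{l<k}P_l(w)\Big]\le n(1+1/c).$$

*(iii) Let $\pi$ be a random element of $\mathcal S$ with finitely many values. There is a function $\chi\ge0$ with $\mathbb E\chi(\pi)\le n$ such that $|F(\sigma)|\le\chi(\sigma)\,\mathbb E|F(\pi)|$ for every linear functional $F$ and every value $\sigma$ of $\pi$.*

For distributions on words of a common length, define the *excess*
$$\operatorname{ex}_\kappa(P,Q)=\sum_w\big(P(w)-\kappa Q(w)\big)_+ .$$
It can only decrease when the words are truncated.

**Lemma 2.** *Let $P,Q$ be distributions on $\mathcal A^{BH}$. Draw $j$ uniformly from $\{0,\dots,B-1\}$, and draw $w$ of length $jH$ from $P$. Then for every $\kappa>0$,*
$$\mathbb E\,d_H(P|w,Q|w)\le\operatorname{ex}_\kappa(P,Q)+\sqrt{2\kappa/B},$$
*where $Q|w$ is arbitrary if $Q(w)=0$.*

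## 3. Results

The argument has four steps. We first show that one observer can stand in for many independent "strangers", who share her strategy but start in different unknown states. We then use correlations between a stranger's guesses to compute what a clone of the average state would guess. Next, we turn finitely many such predictions into a model. Finally, we deal with the drift of the average state and prove the main theorem. The section closes with lower bounds. Throughout, $0<\varepsilon<1$.

### 3.1. One Observer Can Stand In for Many Strangers

A *population* is a finitely supported distribution on the states $\sigma_h$. A *cohort experiment* has $K$ stages. At the start of stage $k$ it uses its earlier data to fix at most $J$ tasks, each a forced word or an echo of at most $L$ trials. Each task goes to a new subject, whose initial state is drawn independently from a population $\mu_k$. The populations are unknown but fixed in advance. The *record* of the experiment lists its random choices and its observations.

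The following simulation uses the genealogy of a particle method [16]. Its analysis follows the idea that an adversary with a short description cannot bias a large sample [17,18].

**Lemma 3.** *Fix a cohort experiment and a finite set $\Theta$. There is a single-observer session with $K$ stages, each containing a fixed number of checkpoints, that has the following property.*

*Let $\mu_k$ be the empirical distribution of the observer's states at the checkpoints of stage $k$. For each $K'\le K$, the first $K'$ stages produce a record $r$ such that*
$$\mathbb E f(r,\vartheta^*)\le\mathbb E\,\bar f(\mu_1,\dots,\mu_{K'};\vartheta^*)+\varepsilon$$
*for every score $f$ with values in $[0,1]$ and every $\vartheta^*\in\Theta$ chosen as a function of $\mu_1,\dots,\mu_{K'}$. Here $\bar f$ is the expected score of the first $K'$ stages of the cohort experiment when the listed populations and parameter are held fixed.*

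*The number of trials and the computational overhead are polynomial in $n,A,K,J,L,\log|\Theta|$ and $1/\varepsilon$.*

**Proof.** *Sequential form.* Give each stage $N_0$ steps, and assign its tasks to distinct uniformly random steps. Every other step uses a subject for zero trials. There are $N=KN_0$ steps in all.

Suppose the subject of step $i$ is drawn independently from a population $\nu_i$, and let $\mu_k$ be the average of the $\nu_i$ in stage $k$. Now $J$ independent uniform steps are distinct except with probability at most $J^2/N_0$. So this experiment is within total variation $KJ^2/N_0$ of the cohort experiment.

*The session.* We keep $R$ partial records, initially empty. Round $i$ produces new records $r_{i1},\dots,r_{iR}$ one after another. To produce $r_{is}$:

1. Declare a checkpoint, and call the observer's current state $b_{is}$.
2. Pick one of $r_{i-1,1},\dots,r_{i-1,R}$ uniformly at random.
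3. Extend a copy of it by performing step $i$ on the observer.

Let $\nu_i$ be the empirical distribution of $b_{i1},\dots,b_{iR}$. After round $N'=K'N_0$, let $r$ be a uniformly chosen current record.

*Rounding the states.* Fix an integer $G$. Classify states by which of the inequalities
$$\sigma(wa)\ge (g/G)\,\sigma(w),\qquad |w|<L,\quad a\in\mathcal A,\quad 1\le g\le G,$$
they satisfy. These are at most $GA^{L+1}$ homogeneous linear inequalities on $V$. Homogeneous halfspaces in dimension $n$ have VC dimension at most $n$. By Sauer's lemma, there are at most $\Pi=(1+GA^{L+1})^n$ classes.

Let $[b]$ be a fixed representative of the class of $b$. The guess probabilities of $b$ and $[b]$ differ by at most $1/G$ after every word shorter than $L$. Replacing $b$ by $[b]$ therefore changes the law of one step by at most $\zeta=AL/G$ in total variation.

*Replacing one round at a time.* Let $c=(c_{i+1},\dots,c_{N'})$ be a list of representatives. Let $f_i(r;c,\vartheta)$ be the expected score when a record $r$ of $i$ steps is completed using subjects in those states. The parent of $r_{is}$ is drawn after $b_{is}$ is determined. So, conditionally on everything up to that checkpoint,
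$$\mathbb E\big[f_i(r_{is};c,\vartheta)\mid\text{past}\big]\le\frac1R\sum_{s'}f_{i-1}\big(r_{i-1,s'};([b_{is}],c),\vartheta\big)+\zeta .\tag{2}$$

Let $M_i(c,\vartheta)$ be the average over $s$ of $f_i(r_{is};c,\vartheta)$ minus its conditional expectation. This is an average of $R$ martingale differences, each with range of length one. The Azuma–Hoeffding moment bound [19] gives
$$\mathbb E\max_{c,\vartheta}M_i(c,\vartheta)\le\Delta:=\sqrt{\log(\Pi^N|\Theta|)/(2R)} .$$

Define
$$I_i=\frac1R\sum_s\int f_i\big(r_{is};([b_{i+1}],\dots,[b_{N'}]),\vartheta^*\big)\,\nu_{i+1}(db_{i+1})\cdots\nu_{N'}(db_{N'}).$$
Averaging (2) over $s$ and integrating over $c$ shows that, on every outcome,
$$I_i\le I_{i-1}+\zeta+\max_{c,\vartheta}M_i(c,\vartheta).$$
Because of the maximum, it does not matter that $\vartheta^*$ and the later $\nu$'s depend on round $i$.

We have $\mathbb EI_{N'}=\mathbb Ef(r,\vartheta^*)$. Undoing the rounding gives $I_0\le\bar f+N\zeta+KJ^2/N_0$. The total error is thus at most $KJ^2/N_0+2N\zeta+N\Delta$. This is at most $\varepsilon$ if we take, in this order,
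$$N_0\ge 3KJ^2/\varepsilon,\qquad G\ge6NAL/\varepsilon,\qquad R\ge5N^2\varepsilon^{-2}\log(\Pi^N|\Theta|).\qquad\square$$

### 3.2. With Strangers, We Can Compute What an Average Clone Would Guess

Let $\bar P$ be the mean of a population $\mu$. Subjects who are shown $w$ guess $a$ with average probability $\mathbb E_\mu\,\sigma(a\mid w)$. We want $\bar P(a\mid w)$, which weights each subject by the unknown ratio $\sigma(w)/\bar P(w)$. A subject's own earlier guesses turn out to supply adequate weights. The method is an online kernel regression in the style of the GLMtron [20].

**Lemma 4.** *Let $1/\lambda$ be a positive integer and let $L=n/\lambda^2$. There is a random predictor $\tilde p(\cdot\mid w)$, defined for $|w|<L$, with two properties.*

*(i) Its value at $w$ is computed in polynomial time by showing each prefix of $w$ to its own $L^2$ independent subjects from $\mu$.*

*(ii) Independently of these subjects, draw $t$ uniformly from $\{0,\dots,L-1\}$ and draw $w$ of length $t$ from $\bar P$. Then*
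$$\mathbb E\,d_1\big(\tilde p(\cdot\mid w),\bar P(\cdot\mid w)\big)\le2\sqrt{A\lambda}.$$

**Proof.** Let $e_a$ be the unit vectors of $\mathbb R^{\mathcal A}$. We define $\tilde p(\cdot\mid w)$ by induction on $t=|w|$. For $j<t$, put $y_j=e_{w_{j+1}}-\tilde p(\cdot\mid w_{1:j})$. A subject who is shown $w$ makes guesses $\hat s_1,\dots,\hat s_{t+1}$, from which we form
$$X=\lambda\Big(\sum_{j<t}y_j(\hat s_{j+1})\Big)e_{\hat s_{t+1}} .$$
Let $\bar X$ be the average of $X$ over the subjects assigned to $w$. Let $\tilde p(\cdot\mid w)$ be the Euclidean projection of $\bar X$ onto the probability simplex. Bit lengths grow additively with $t$, so (i) holds.

For (ii), draw $w\sim\bar P$ of length $L$, and use the subscript $t$ for quantities attached to $w_{1:t}$. In particular, $\tilde p_t=\tilde p(\cdot\mid w_{1:t})$ and $\bar p_t=\bar P(\cdot\mid w_{1:t})$. Define $\Phi_t:L^2(\mu)\to\mathbb R^{\mathcal A}$ and two elements of $L^2(\mu)$ by
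$$\Phi_t\theta=\mathbb E_\mu\big[\theta(\sigma)\,\sigma(\cdot\mid w_{1:t})\big],\qquad \theta_t=\lambda\sum_{j<t}\Phi_j^*y_j,\qquad Z_t(\sigma)=\frac{\sigma(w_{1:t})}{\bar P(w_{1:t})}.$$
Then $\Phi_tZ_t=\bar p_t$ and $\|\Phi_t^*y_t\|\le1$.

Given a subject's initial state, her guesses on a forced word are independent. So, given $w$ and the subjects of the shorter prefixes, $X$ has mean $\Phi_t\theta_t$. Since $\|X\|_2\le\lambda L$,
$$\mathbb E\|\bar X_t-\Phi_t\theta_t\|_2^2\le\lambda^2.\tag{3}$$

Use the filtration generated by $w_{1:t}$ together with the data of the subjects assigned to all words. Then $Z_t$ is a martingale with $Z_0=1$. By Lemma 1(i),
$$\mathbb E\|Z_L\|^2=\sum_{|w|=L}\frac{\mathbb E_\mu\,\sigma(w)^2}{\bar P(w)}\le\sum_{|w|=L}\Gamma(w)\le n .$$
Hence $\sum_t\mathbb E\|Z_{t+1}-Z_t\|^2\le n-1$.

Projection onto a convex set gives $\langle\bar X_t-\bar p_t,\tilde p_t-\bar p_t\rangle\ge\|\tilde p_t-\bar p_t\|_2^2$. Together with (3), this yields
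$$\mathbb E\langle\theta_t-Z_t,\Phi_t^*y_t\rangle=-\mathbb E\langle\Phi_t\theta_t-\bar p_t,\tilde p_t-\bar p_t\rangle\le-\tfrac12\mathbb E\|\tilde p_t-\bar p_t\|_2^2+\tfrac12\lambda^2 .$$
The increment $Z_{t+1}-Z_t$ is orthogonal in expectation to $\theta_t-Z_t$. Therefore
$$\mathbb E\|\theta_{t+1}-Z_{t+1}\|^2\le\mathbb E\|\theta_t-Z_t\|^2-\lambda\,\mathbb E\|\tilde p_t-\bar p_t\|_2^2+\lambda^3+2\lambda^2+2\,\mathbb E\|Z_{t+1}-Z_t\|^2 .$$
Summing over $t<L$ gives
$$\lambda\sum_t\mathbb E\|\tilde p_t-\bar p_t\|_2^2\le1+3\lambda^2L+2(n-1)\le5n.$$
The average squared error is thus at most $5\lambda$, and (ii) follows by Cauchy–Schwarz. $\square$

### 3.3. With Spliced Sequences, We Can Build a Model

The predictor of Lemma 4 needs new subjects for every new word, and it is accurate only on typical words. We need a learner that tolerates this and asks all its questions in one batch.

Fix $P\in\mathcal S$ and $D$. A *sample* $(h,x)$ is obtained by drawing a word of length $D+H$ from $P$ and an offset $j$ uniformly from $\{0,\dots,D-1\}$. The first $j$ symbols form $h$, and the next $H$ form $x$. Thus $x$ has law $\mathcal C_DP$. The error of a random predictor $\tilde p$ that is independent of the samples is
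$$\eta=\mathbb E\sum_{t<H}d_1\big(\tilde p(\cdot\mid hx_{1:t}),P(\cdot\mid hx_{1:t})\big).\tag{4}$$

**Lemma 5.** *There is an algorithm that takes independent samples, evaluates $\tilde p$ on a list of words of length less than $D+H$ determined by those samples alone, and outputs a model $\hat P$ with*
$$\mathbb E\,d_H(\hat P,\mathcal C_DP)\le\varepsilon+\Lambda\eta .$$
*The number of samples and the factor $\Lambda\ge1$ are polynomial in $n,A,H,1/\varepsilon$ and do not depend on $D$. The running time is polynomial in these parameters and $D$.*

The words on the list splice the past of one sample to the future of another. The proof is in Appendix B.

### 3.4. With One Session, We Can Clone the Observer

Samples must be collected before they can be replayed, and the observer may change in between. Low rank limits this drift: most of what she predicts in a typical stage is also predicted in some later stage. We therefore replay the material from each stage in all later stages.

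**Lemma 6.** *Given $n,A,H,\varepsilon$, there are numbers $K\ge n/\varepsilon$ and $1/\lambda_0$, polynomially bounded in $n,A,H,1/\varepsilon$, with the following property. Let $\lambda\le\lambda_0$ with $1/\lambda$ an integer, and put $L=n/\lambda^2$ and $D=L-H$.*

*There is a single-observer session with $2K$ stages, whose cost is polynomial in $n,A,H,1/\varepsilon,L$. For each $K'$ with $K\le K'<2K$, its first $K'$ stages yield a model $\hat P$ satisfying*
$$\mathbb E\,d_H(\hat P,Q_{K'})\le6\varepsilon,\qquad Q_{K'}=\frac1{K'}\sum_{k\le K'}\mathcal C_DP_k .$$
*Here $P_k$ is the average of the observer's states at the checkpoints of stage $k$.*

**Proof.** We first describe a cohort experiment on arbitrary fixed populations $\mu_k$ with means $P_k$. Stage $k$ uses echoes to draw from $P_k$ the samples required by Lemma 5. These determine a list of words, which we close under prefixes. Every later stage shows each word on this list to $L^2$ subjects. None of this depends on $K'$.

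Fix $k<K'$. For each listed word and each $i\le L^2$, take the $i$th subject from a uniformly random stage among $k+1,\dots,K'$. The chosen subjects are independent draws from the average of $\mu_{k+1},\dots,\mu_{K'}$. Call the mean of this population $\bar P$.

Compute $\tilde p$ on the list by Lemma 4. We may imagine subjects for all unlisted words as well, so $\tilde p$ is the restriction of a predictor independent of the samples. Let $\hat P_k$ be the output of Lemma 5.

Put $\kappa=2K$ and $\delta_k=\operatorname{ex}_\kappa(P_k,\bar P)$, computed on words of length $L$. Draw $w$ from $P_k$, with length uniform on $\{0,\dots,L-1\}$. Since $P_k\le\kappa\bar P+(P_k-\kappa\bar P)_+$, Lemma 4 gives
$$\mathbb E\,d_1\big(\tilde p(\cdot\mid w),\bar P(\cdot\mid w)\big)\le\delta_k+2\kappa\sqrt{A\lambda}.$$
Lemma 2, with blocks of length one, gives
$$\mathbb E\,d_1\big(\bar P(\cdot\mid w),P_k(\cdot\mid w)\big)\le\delta_k+\sqrt{2\kappa/L}\le\delta_k+\kappa\sqrt{A\lambda}.$$
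Each word length has weight at most $H/D$ in (4). Provided $L\ge2H$, the error of $\tilde p$ is therefore
$$\eta_k\le4H\delta_k+12HK\sqrt{A\lambda}.$$

For the last stage, let $\hat P_{K'}$ be uniform and put $\delta_{K'}=1$, so that its error is at most $4\Lambda H\delta_{K'}$. For $k<K'$ we have $\kappa\bar P\ge\sum_{k<l\le K'}P_l$. Lemma 1(ii), applied in reverse order with $c=1$, now gives $\sum_{k\le K'}\delta_k\le2n$.

Let $\hat P$ be the uniform mixture of $\hat P_1,\dots,\hat P_{K'}$. By convexity,
$$\mathbb E\,d_H(\hat P,Q_{K'})\le\varepsilon+\frac{8\Lambda Hn}{K}+12\Lambda HK\sqrt{A\lambda}.$$
Take $K=\lceil8\Lambda Hn/\varepsilon\rceil$. Then take $\lambda_0$ small enough that the last term is at most $\varepsilon$ and $L\ge2H$. The error is at most $3\varepsilon$ for all fixed populations.

Finally, apply Lemma 3. Let $\Theta$ be the net of Lemma 1(i), and let $\vartheta^*$ be a net point nearest to $Q_{K'}$. Let the score be $d_H(\hat P,\vartheta)$, averaged over the random choices made in computing $\hat P$. Then $\bar f\le4\varepsilon$. The simulation adds $\varepsilon$, and returning from $\vartheta^*$ to $Q_{K'}$ adds another $\varepsilon$. $\square$

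We can now prove the main theorem.

**Theorem 1.** *Consider observers on an alphabet of size $A$ whose guess probabilities are positive, are determined by the stimulus history, and have rank at most $n$.*

*(a) Given $n,A,H,\varepsilon$, there is a closed-loop session with a single observer and no resets that outputs a model $\hat\sigma$ such that, for every such observer,*
$$\mathbb E\,d_H(\hat\sigma,\sigma_{\rm end})\le\varepsilon .$$
*Here $\sigma_{\rm end}$ is her state at the end of the session. The number of trials and the running time are polynomial in $n,A,H,1/\varepsilon$.*

*(b) Given also $\tau$, there is such a session, polynomial in $n,A,H,1/\varepsilon,\tau$, that outputs a model $\hat P$ with*
$$\mathbb E\,d_H(\hat P,P_\infty)\le\varepsilon$$
*for every such observer with relaxation time at most $\tau$.*

**Proof.** For (b), apply Lemma 6 with accuracy $\varepsilon/7$, with $K'=K$, and with $\lambda$ small enough that $D\ge7\tau/\varepsilon$. By (1) and convexity, $d_H(Q_K,P_\infty)\le\varepsilon/7$.

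For (a), put
$$C=\lceil12n/\varepsilon\rceil,\qquad B=\lceil32C^2/\varepsilon^2\rceil,\qquad\varepsilon'=\varepsilon/(24C^2).$$
Take the session of Lemma 6 with horizon $BH$ and accuracy $\varepsilon'$, and proceed as follows.

1. Draw $K'$ uniformly from $\{K,\dots,2K-1\}$. Stop at a uniformly random checkpoint of stage $K'+1$, and compute $\hat P$ from the first $K'$ stages.
2. Echo for a number of trials uniform on $\{0,\dots,D-1\}$. Call the resulting state $\rho$.
3. Echo for $jH$ more trials, with $j$ uniform on $\{0,\dots,B-1\}$, obtaining a word $w$. Output $\hat\sigma=\hat P|w$, or the uniform distribution if $\hat P(w)=0$.

Since $\sigma_{\rm end}=\rho|w$, Lemma 2 gives
$$\mathbb E\,d_H(\hat\sigma,\sigma_{\rm end})\le\mathbb E\operatorname{ex}_{C^2}(\rho,\hat P)+\varepsilon/4 .\tag{5}$$

The stopping point is chosen independently, so we may couple this experiment with the uninterrupted session. Given that session and $K'$, the mean of $\rho$ is $\bar\rho=\mathcal C_DP_{K'+1}$. On words of length $BH$,
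$$(\rho-C^2\hat P)_+\le\rho\,\mathbf 1[\rho>C\bar\rho]+\rho\,\mathbf 1[\bar\rho>CQ_{K'}]+C^2(Q_{K'}-\hat P)_+ .$$

Sum over words and take expectations.

- The first term contributes at most $n/C$, by $\rho\le\Gamma$ and Markov's inequality.
- In the second term, conditioning replaces $\rho$ by $\bar\rho$. Apply Lemma 1(ii) to $\mathcal C_DP_1,\dots,\mathcal C_DP_{2K}$ with $c=C/(2K)$, and average over the $K$ values of $K'$. The contribution is at most $n/K+2n/C$.
- The third term contributes at most $6C^2\varepsilon'$, by Lemma 6.

Each of $3n/C$, $n/K$ and $6C^2\varepsilon'$ is at most $\varepsilon/4$. Substituting into (5) completes the proof. $\square$

Running the session with accuracy $\varepsilon\delta$ gives error at most $\varepsilon$ with probability at least $1-\delta$. The model also reproduces her individual guess probabilities. Indeed, for $t<H$, the triangle inequality gives
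$$\sum_{|x|=t}\sigma_{\rm end}(x)\,d_1(\hat\sigma|x,\sigma_{\rm end}|x)\le2\,d_H(\hat\sigma,\sigma_{\rm end}).$$

### 3.5. Without Feedback or Fast Relaxation, Inference Can Take Exponentially Long

The following examples are variants of the standard combination lock.

**Proposition 1.** *Let $m\ge2$, $A=2$ and $H=2m$.*

*(i) Suppose that a stimulus of length at most $2^{m-2}$ is chosen independently of the guesses and shown to any number of clones. For either target in Theorem 1, every estimator has expected error at least $1/5$ on some observer whose rank and relaxation time are at most $2m$.*

*(ii) Let $\tau=m(2^m+1)$. Every closed-loop session of at most $\tau/3$ trials has expected error at least $1/5$ for $P_\infty$ on some observer of rank at most $2m+1$ and relaxation time at most $\tau$.*

**Proof.** Each observer has a password $c$, drawn uniformly from $\{0,1\}^m$, and reads the stimulus in blocks of length $m$.

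(i) While the current block agrees with $c$, she guesses the next symbol of $c$ with probability $1-1/(20m)$. Otherwise she tosses a fair coin. She has at most $2m$ states. After fewer than $m$ shifts, $S^j\sigma_h$ becomes periodic with period $m$, and its average over a period does not depend on $h$. So (1) holds with $\tau=2m$.

Let $c'$ differ from $c$ only in the last bit. Under $P_\infty$, a window of length $m$ has as many ones as the password with probability at least $0.9$. From any state, the next complete block equals the password with probability at least $0.95$. So both targets differ by at least $0.8$ between $c$ and $c'$.

The guesses of the two observers have the same law unless some stimulus block begins with $c_{1:m-1}$. This happens with probability at most $1/2$. The average error is therefore at least $\frac12\cdot0.4$.

(ii) She tosses a fair coin until some block equals $c$. From then on, she guesses 1 with a fixed probability, equally likely to be $0.1$ or $0.9$. She has at most $2m+1$ states. Under echo, the switch takes at most $\tau$ trials on average, which implies (1).

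A session of $\tau/3$ trials contains at most $2^{m-1}$ blocks. It therefore causes the switch with probability at most $1/2$. Otherwise it cannot distinguish two targets at distance at least $0.8$. $\square$

## 4. Discussion

For the low-rank observers studied here, neither clones nor exponential resources are needed to infer a prediction strategy. What matters is whether the stimulus responds to the observer. On the family in Proposition 1(i), infinitely many clones watching a prepared sequence need exponentially many trials, while one participant in a closed loop needs polynomially many. Theorem 1 applies equally to a low-rank language model with positive token probabilities, probed in one unbroken conversation in which the user may overwrite each sampled token.

The result has four limitations. First, the polynomial has very high degree, so this is a statement about what is possible and not yet a laboratory protocol. Second, accuracy is measured on the continuations that the observer herself expects, and we claim nothing about sequences she considers extremely unlikely. Third, the $n$-gram observers of [3], with their continuous Dirichlet priors, generally have infinite rank and are not covered, although Bayesians with finitely many Markov hypotheses are. Fourth, her state must be determined by the stimuli, which excludes randomly dropped observations.

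Some restriction of the last kind appears necessary. An observer with private random memory could ignore the stimuli and emit guesses from an arbitrary hidden Markov model, which brings back noisy parity [4]. Whether random dropping alone makes inference hard is open. So is the least number of trials for which Theorem 1 holds.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** (i) The closure of $\mathcal S$ in $V$ is compact and consists of distributions. Choose a basis $v_1,\dots,v_{n'}$ of $V$ from this closure with the largest absolute determinant, where $n'\le n$. By Cramer's rule, every $\sigma\in\mathcal S$ has coefficients in $[-1,1]$. Take $\Gamma=\sum_iv_i$. For the net, cut the cube of coefficients into cells of side at most $2\varepsilon/n$, and pick one element of $\mathcal S$ from each occupied cell.

(ii) Fix $w$, and let $k$ be the last index at which the indicator equals one, if there is any. Then $\sum_{l<k}P_l(w)<\Gamma(w)/c$. So $w$ contributes at most $\sum_{l\le k}P_l(w)\le(1+1/c)\Gamma(w)$. Sum over $w$.

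(iii) The quantity $\mathbb E|F(\pi)|$ is a norm on the functionals on the span of the values of $\pi$. Choose a basis $(F_i)$ of largest absolute determinant in its unit ball. By Cramer's rule, the coefficients of any $F$ have absolute value at most $\mathbb E|F(\pi)|$. Take $\chi=\sum_i|F_i|$. $\square$

**Proof of Lemma 2.** Let $a_j=\sum_{|w|=jH}\sqrt{P(w)Q(w)}\in[0,1]$. Any two distributions satisfy $d_H(p,q)^2\le2(1-\sum\sqrt{pq})$. Hence
$$\sum_{|w|=jH}\sqrt{P(w)Q(w)}\;d_H(P|w,Q|w)^2\le2(a_j-a_{j+1}).$$
The right side sums over $j$ to at most $2$. By Cauchy–Schwarz,
$$\frac1B\sum_{j<B}\sum_{|w|=jH}\sqrt{P(w)Q(w)}\;d_H(P|w,Q|w)\le\sqrt{2/B}.$$
Now use $P=\min(P,\kappa Q)+(P-\kappa Q)_+\le\sqrt{\kappa PQ}+(P-\kappa Q)_+$. $\square$

## Appendix B. Proof of Lemma 5

As in [6], we describe a state by importance-weighted probabilities of sampled futures. We do not track the state itself. In the spirit of Blackwell's vector-valued games [21], we track a promised future loss for every possible state, and we keep the promise by linear programming.

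**Notation.** For a sample $(h,x)$, let $\pi_t=P|hx_{1:t}$ and $\bar\pi_t=\mathbb E\pi_t$. Then $\bar\pi_0=\mathcal C_DP$ and $\bar\pi_{t+1}=S\bar\pi_t$. Put
$$\gamma=\frac{\varepsilon^2}{7nA^3H^2},\qquad G=\lceil\gamma^{-1/2}\rceil,\qquad W=2A^2H .$$

A *forecast* $g$ specifies, for each symbol $b$, the distribution of a number $Y_b\in\{0,1/G,\dots,1\}$. Forecasts form a polytope. The loss of $g$ on symbol $a$ is
$$g(a)=\frac1A\sum_b\mathbb E\big(Y_b-\mathbf 1[a=b]\big)^2\in[0,1],$$
which is linear in $g$. Let $y(g)$ be the Euclidean projection of $(\mathbb EY_b)_b$ onto the simplex. Then $\|y(g)-e_a\|_2^2\le A\,g(a)$.

For $v\in V$, define
$$r(v)=\min_g\sum_av(a)g(a),\qquad U_t(v)=\sum_{|u|<H-t}r(v^u).$$
Then $U_H=0$, and for $t<H$,
$$U_t(v)=r(v)+\sum_aU_{t+1}(v^a).\tag{A1}$$

**Sampled futures.** Let $z^1,\dots,z^M$ be the $x$-parts of $M$ samples. The *nodes* at depth $t$ are the words $u=z^j_{t+1:\ell}$, indexed by $j\le M$ and $t\le\ell<H$. Each has law $\bar\pi_t$ on words of its length.

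A *table* $T$ at depth $t$ assigns a forecast $T_u$ to each indexed node. It defines the linear functional
$$\mathcal L_T(v)=\frac1M\sum_{\text{nodes }u}\ \sum_a\frac{v(ua)}{\bar\pi_t(u)}\,T_u(a).$$
The table at depth $H$ is empty. Let
$$\hat U_t(v)=\min_T\mathcal L_T(v)=\frac1M\sum_{\text{nodes }u}\frac{r(v^u)}{\bar\pi_t(u)} .$$

The set $\mathcal B_t=\{v\in V:|v|\le\bar\pi_t\}$ is compact, convex and symmetric, so it is the unit ball of a norm on its span. If $v\in\mathcal B_t$, then $v^a\in\mathcal B_{t+1}$, because $\bar\pi_t(au)\le\bar\pi_{t+1}(u)$.

Since $|r(v)-r(v')|\le\sum_a|v(a)-v'(a)|$, both $U_t$ and $\hat U_t$ are $H$-Lipschitz in this norm. For $v\in\mathcal B_t$, the value $\hat U_t(v)$ is an average of $M$ independent variables in $[-H,H]$ with mean $U_t(v)$. Apply Hoeffding's inequality on a $\gamma/(3H)$-net of size at most $(9H/\gamma)^n$. For polynomial $M$, except with probability $\varepsilon/6$,
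$$|\hat U_t-U_t|\le\gamma\ \text{ on }\mathcal B_t,\quad\text{for all }t.\tag{A2}$$

**Every promise can be kept.** Let $T$ be a table at depth $t<H$. A *move* consists of a forecast $g$ and tables $(T^a)_{a\in\mathcal A}$ at depth $t+1$. Its *residual* is the linear functional
$$F(v)=\sum_a\big[v(a)g(a)+\mathcal L_{T^a}(v^a)\big]-\mathcal L_T(v).$$
For fixed $v\in\mathcal B_t$, (A1) and (A2) give
$$\min_{\text{moves}}F(v)\le r(v)+\sum_a\hat U_{t+1}(v^a)-\hat U_t(v)\le(A+1)\gamma .$$
The residual is affine in the move. By the minimax theorem, a single move achieves this bound on all of $\mathcal B_t$. The vector $\mathbb E[\operatorname{sign}(F(\pi_t))\,\pi_t]$ lies in $\mathcal B_t$, so this move satisfies
$$\mathbb E|F(\pi_t)|\le(A+1)\gamma .\tag{A3}$$
From here on, expectations over $\pi_t$ refer to a fresh sample, with the training data held fixed.

**Estimating residuals.** The *features* of a state $\sigma$ at depth $t$ are the numbers

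- $\sigma(ua)/\bar\pi_t(u)$, for nodes $u$ at depth $t$ and symbols $a$;
- $\sigma(bua)/\bar\pi_{t+1}(u)$, for nodes $u$ at depth $t+1$ and symbols $a,b$.

Both $F(\sigma)$ and $\mathcal L_T(\sigma)$ are linear combinations of these features. The coefficients are known and have $\ell_1$-norm at most $W$.

Every numerator is at most $\Gamma(u)$. The sum of $\Gamma(u)/\bar\pi_t(u)$ over all depths and nodes has mean at most $nMH^2$. So, except with probability $\varepsilon/6$, all features of all elements of $\mathcal S$ are at most $B_0=6nMH^2/\varepsilon$. Put $\xi=\gamma/(6AB_0W)$.

Draw $m$ further samples $(h^i,x^i)$, with states $\pi^i_t$. Consider combinations $\varphi$ of the features at one depth, with coefficients of $\ell_1$-norm at most one. There are at most $2A^2MH$ features at each depth. Hoeffding's inequality on a net of coefficients shows that, for polynomial $m$ and except with probability $\varepsilon/6$, the sample means of all $\varphi$ and all $|\varphi|$ are within $\xi$ of their expectations.

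Let $\tilde\pi^i_t$ be the law of the $H-t$ symbols generated by $\tilde p$ after $h^ix^i_{1:t}$. Coupling symbol by symbol gives $\mathbb E\,d_{H-t}(\tilde\pi^i_t,\pi^i_t)\le\eta$. Use $\tilde\pi^i_t$ in place of $\pi^i_t$ in the numerators of the features.

The nodes are independent of $\tilde p$ and of these samples. Averaging over a node therefore cancels its denominator. So the absolute errors, summed over all samples, depths and features, have mean at most $4mMH^2\eta$. Each error is then at most $\xi$, except with probability $\Lambda\eta$, where
$$\Lambda=4mMH^2/\xi .$$

Assume from now on that none of these four exceptional events occurs. Estimate each denominator $\bar\pi_t(u)$ by $\frac1m\sum_i\tilde\pi^i_t(u)$. Its relative error is at most $2A\xi\le\frac12$. Every fully estimated feature then has error at most $2\xi(1+2AB_0)\le\gamma/W$.

Consequently, the sample estimates of $\mathbb E|F(\pi_t)|$ and of $\mathcal L_T(\bar\pi_0)$ are accurate to $2\gamma$, uniformly over tables and moves. They require $\tilde p$ only at prefixes of the spliced words $h^ix^i_{1:t}u$ and $h^ix^i_{1:t}bu$, which depend only on the samples. If an estimated denominator vanishes, which can happen only on an exceptional event, the algorithm outputs the uniform model.

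**The model.** Let $T_0$ minimize the estimate of $\mathcal L_T(\bar\pi_0)$. At step $t$, choose a move from $T_t$ that minimizes the estimate of $\mathbb E|F(\pi_t)|$. Call its forecast $g_t$ and its residual $F_t$. Predict $\hat p_t=y(g_t)$. On reading $x_{t+1}=a$, let $T_{t+1}$ be the table $T^a$ of that move.

Each minimization is a linear program of polynomial size, which we solve at a vertex by a fixed rule. The previous table enters only the right-hand side, so bit lengths grow additively with $t$. This defines the model $\hat P$.

By (A2), $\mathcal L_{T_0}(\bar\pi_0)\le U_0(\bar\pi_0)+5\gamma$. By (A3), every residual $F$ that the model can select has $\mathbb E|F(\pi_t)|\le(A+5)\gamma$.

Run the model on the $x$-part of a fresh sample. The selected residual $F_t$ now depends on that sample, but Lemma 1(iii) still gives $\mathbb E|F_t(\pi_t)|\le n(A+5)\gamma$. Also, by the definition of the residual,
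$$F_t(\pi_t)=\mathbb E\big[g_t(x_{t+1})+\mathcal L_{T_{t+1}}(\pi_{t+1})\mid h,x_{1:t}\big]-\mathcal L_{T_t}(\pi_t).$$
Summing over $t$, we obtain
$$\mathbb E\sum_{t<H}g_t(x_{t+1})\le U_0(\bar\pi_0)+5\gamma+nH(A+5)\gamma .\tag{A4}$$

Let $p_t=\bar\pi_0(\cdot\mid x_{1:t})$. For any vector $y$ determined by $x_{1:t}$,
$$\mathbb E\|y-e_{x_{t+1}}\|_2^2=\mathbb E\|p_t-e_{x_{t+1}}\|_2^2+\mathbb E\|y-p_t\|_2^2 .$$
Taking $y$ to be $p_t$ rounded to the grid gives
$$A\,U_0(\bar\pi_0)\le\sum_t\mathbb E\|p_t-e_{x_{t+1}}\|_2^2+AH\gamma .$$
Taking $y=\hat p_t$ and using (A4) then gives
$$\sum_t\mathbb E\|\hat p_t-p_t\|_2^2\le A(A+11)\,nH\gamma\le7A^2nH\gamma .$$

By coupling and Cauchy–Schwarz,
$$d_H(\hat P,\bar\pi_0)\le\tfrac12\sqrt{7A^3nH^2\gamma}=\varepsilon/2 .$$
The exceptional events have total probability at most $\varepsilon/2+\Lambda\eta$, which proves the lemma. $\square$
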